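# Worst-Case Rates of Alternating Amplitude Flow for Blind Polychromatic Ptychography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind polychromatic ptychography asks for an object and a window, both depending on the wavelength, from sums of diffraction intensities. Filbir and Melnyk showed that alternating Amplitude Flow with Tikhonov weight $\alpha>0$ reaches a squared gradient norm of order $1/(\alpha T)$ within $T$ iterations. We study how far this guarantee can be improved, for the smoothed amplitude loss with nonnegative data and no smoothness penalty.

Firstly, we construct sparse examples on which the bound is attained, up to an arbitrarily small power of $\alpha$, when $T\approx\alpha^{-p}$ and $1\le p<2$. The data are noise-free if there are at least two wavelengths. For $p>2$ no fixed instance attains the bound. Secondly, we determine the worst-case rate without regularization. The best squared gradient norm is $O(T^{-\gamma})$ for every $\gamma<1/(1+\kappa)$, where $\kappa\ge1$ measures the imbalance between object and window steps. This exponent is optimal for every rational $\kappa$, and the iterates may have no limit point. If the output is rescaled optimally, the worst-case exponent becomes $1/2$.

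## 1 Introduction

In ptychography a localized beam is moved across a specimen, and a detector records the intensity of the diffracted wave at each position. The image is computed from these records. If the source emits several wavelengths, their intensities add up on the detector, while the object $z$ and the beam profile $w$, called the window, vary with the wavelength [2]. Recovering both from such data is the task of blind polychromatic ptychography.

Filbir and Melnyk [1] approach it by minimizing
$$\mathfrak J(z,w)=L_\varepsilon(z,w)+\alpha\|z\|^2+\beta\|w\|^2,$$
where $L_\varepsilon$ is a smoothed amplitude loss. Their algorithm applies Amplitude Flow [3] to $z$ and $w$ in turn. For a fixed instance and starting point and $\alpha=\beta\in(0,1]$, their Theorem 3.4 states that some iteration among the first $T$ contains an object step and a window step with squared gradient norms
$$O\big(1/(\alpha T)\big).\tag{1.1}$$
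The Tikhonov terms keep the iterates bounded, and hence the step sizes away from zero. They also bias the reconstruction, so one would like $\alpha$ to be small, but then (1.1) deteriorates. It is therefore natural to ask whether the factor $1/\alpha$ is necessary, and what happens at $\alpha=0$. For the latter case, the discussion after [1, Theorem 3.4] asserts that limit points exist and leaves open whether they are critical.

Related guarantees rely on boundedness as well. The rate of Melnyk [4] for joint gradient descent contains the same factor $1/\alpha$. The theory of proximal block methods assumes bounded iterates [5] or imposes constraints [6], and Josz [7] assumes bounded gradient trajectories. For low-rank factorizations, Olikier, Uschmajew and Vandereycken [8] obtain the rate $1/T$ for balanced factors on bounded sublevel sets, and for a different method with a Riemannian gradient. We know of no earlier lower bound for the algorithm of [1], and of no rate for it without regularization.

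We answer both questions for $\varepsilon>0$, nonnegative data and no smoothness penalty.

* The bound (1.1) is sharp for $T\approx\alpha^{-p}$ with $1\le p<2$, up to an arbitrarily small power of $\alpha$ (Corollary 3.5). For $p>2$ it can be improved on every fixed instance (Proposition 4.4).
* For $\alpha=\beta=0$, the best squared gradient norm always decays polynomially (Theorem 4.3). The optimal exponent is $1/(1+\kappa)$ at every rational step imbalance $\kappa$ (Corollary 3.4), so no positive exponent is valid for all instances. Limit points are always critical but need not exist, which corrects the assertion in [1].
* For $\alpha=\beta=0$ and optimally rescaled output, the worst-case exponent is $1/2$ (Proposition 4.1 and Corollary 3.4).

Our examples embed rank-one matrix completion into ptychography. Gillis and Glineur [9] observed that such problems may have no minimizer, and Liu and Olshevsky [10] studied alternating minimization for them as an averaging process on a graph. For the upper bound we adapt the splitting into radial and angular motion from work on the gradient conjecture [11, 12].

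Section 2 recalls the algorithm and some semialgebraic geometry. The examples are built in Section 3, and the upper bounds are proved in Section 4.

## 2 Preliminaries

### 2.1 Measurements and alternating Amplitude Flow

Let $[d]=\{0,\dots,d-1\}$, let $\mathcal M$ be a set of integer shifts in $[-d,d]^2$, and let $\lambda_1<\dots<\lambda_L$ be the wavelengths. After a rescaling, $\lambda_1=1$. The object and the window consist of arrays $z_\ell,w_\ell\in\mathbb C^{[d]^2}$, extended by zero. For $m\in\mathcal M$ and $k\in[d]^2$ define $\Psi_{m,k}(z,w)\in\mathbb C^L$ by
$$(\Psi_{m,k})_\ell=\lambda_\ell^{-1}\sum_{n\in[d]^2}F^\ell_{k,n}(z_\ell)_n(w_\ell)_{n-m},\qquad F^\ell_{k,n}=\mathrm e^{-2\pi \mathrm i\,k\cdot n/(\lambda_\ell d)}.$$
Entries of $z$ and $w$ that occur in no $\Psi_{m,k}$ are discarded. Given $\varepsilon>0$ and data $y_{m,k}\ge0$, the loss is
$$L_\varepsilon=\sum_{m,k}h_{y_{m,k}}\big(\|\Psi_{m,k}\|^2\big),\qquad h_y(r)=\big(\sqrt{r+\varepsilon}-\sqrt{y+\varepsilon}\big)^2 .$$
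The data are *noise-free* if $L_\varepsilon$ vanishes somewhere. We use Wirtinger gradients and write $\|\nabla\mathfrak J\|^2=\|\nabla_z\mathfrak J\|^2+\|\nabla_w\mathfrak J\|^2$.

The step sizes are based on the norm
$$\|w\|_*^2=\max_\ell\ \lambda_\ell^{-2}\|F^\ell\|^2\max_{n\in[d]^2}\sum_{m\in\mathcal M}|(w_\ell)_{n-m}|^2$$
and on $\|z\|_*$, defined in the same way with $n+m$. By [1, Section 3.2], $\|\Psi(z,w)\|\le\min\{\|w\|_*\|z\|,\|z\|_*\|w\|\}$. With $\Gamma=\max_\ell\|F^\ell\|/\lambda_\ell$ and some $\chi\ge1$, both norms satisfy
$$\chi^{-1}\Gamma^2\|\cdot\|^2\le\|\cdot\|_*^2\le\Gamma^2\|\cdot\|^2 .$$
Put $B(w)=\|w\|_*^2+\alpha$ and $B(z)=\|z\|_*^2+\beta$.

The algorithm [1, Algorithm 2] has integer parameters $I_z,I_w\ge1$ and $N\ge0$, and a factor $\tau\in(0,1)$. We set $\Lambda=\tau^{-N}$. Iteration $t$ starts at $(z^{t-1},w^{t-1})$ and has two parts.

1. Take $I_z$ gradient steps in $z$, with step sizes $\mu_{t,i}$, to obtain $z^t$. Each step size is the first $\mu$ in the list $\Lambda/B(w^{t-1}),\ \tau\Lambda/B(w^{t-1}),\dots,1/B(w^{t-1})$ that lowers $\mathfrak J$ by at least $\mu\|\nabla_z\mathfrak J\|^2$.
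2. Take $I_w$ gradient steps in $w$ to obtain $w^t$. The step sizes $\nu_{t,j}$ are chosen likewise, with $B(z^t)$.

The last candidate always passes the test [1]. If one of the bounds $B$ vanishes, the current point is critical for $L_\varepsilon$ and the algorithm stops. We only consider runs that do not stop.

For $\alpha=\beta=0$, the *imbalance* of a run is
$$\kappa=\limsup_{t\to\infty}\max\{\rho_t,\rho_t^{-1}\},\qquad \rho_t=\frac{\|w^{t-1}\|^2\sum_i\mu_{t,i}}{\|z^t\|^2\sum_j\nu_{t,j}} .$$
The step size rule gives $1\le\kappa\le\Lambda\chi\max\{I_z/I_w,I_w/I_z\}$.

Let $R(\Psi)_{m,k}=h'_{y_{m,k}}(\|\Psi_{m,k}\|^2)\Psi_{m,k}$, so that
$$\nabla_zL_\varepsilon=\Psi(\cdot,w)^*R,\qquad \nabla_wL_\varepsilon=\Psi(z,\cdot)^*R.\tag{2.1}$$
The real Hessian of $v\mapsto\frac12h_y(\|v\|^2)$ has its spectrum in $[1-\Xi,1]$, where $\Xi=(1+\max_{m,k} y_{m,k}/\varepsilon)^{1/2}$. Hence $R$ is $\Xi$-Lipschitz.

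Finally, write $\mathfrak J_t=\mathfrak J(z^t,w^t)$. Let $D_t$ be the sum of the terms $\mu_{t,i}\|\nabla_z\mathfrak J\|^2$ and $\nu_{t,j}\|\nabla_w\mathfrak J\|^2$ over the steps of iteration $t$. Then $D_t\le\mathfrak J_{t-1}-\mathfrak J_t$, and so $\sum_tD_t\le\mathfrak J_0$.

**Lemma 2.1.** *For $t\ge1$,*
$$\|\nabla_z\mathfrak J(z^t,w^t)\|^2\le B(w^t)D_{t+1},\qquad \|\nabla_w\mathfrak J(z^t,w^t)\|^2\le(1+\Lambda\Xi)^2B(z^t)D_t .$$

*Proof.* The first bound comes from the first step of iteration $t+1$. For the second, note that $\nabla_w\mathfrak J(z^t,\cdot)$ is $\Xi B(z^t)$-Lipschitz. The last step of iteration $t$ therefore increases its norm by a factor of at most $1+\Lambda\Xi$. Before that step, its squared norm was at most $B(z^t)D_t$. ∎

### 2.2 Semialgebraic functions

The functions above are semialgebraic in the real and imaginary parts of $(z,w)$ and in $\alpha,\beta$. We use the following standard facts [13, 14].

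* **(S1)** Projections and fibrewise infima preserve semialgebraicity. A semialgebraic family of nonempty sets has a semialgebraic selection.
* **(S2)** A semialgebraic function on $(0,u_0)$ is $C^1$, monotone and of constant sign near $0$. There it either vanishes or is asymptotic to $Cu^q$, with $C\neq0$ and $q\in\mathbb Q$.
* **(S3)** In a semialgebraic family of maps from subsets of $\mathbb R$ to $\mathbb R^n$, each domain splits into points and open intervals on which the map is $C^1$ with monotone coordinates. The number of pieces is bounded independently of the parameter.

Below, $c$ and $C$ denote positive constants that may change from line to line.

## 3 Lower Bounds

### 3.1 Ptychography on a graph

Consider a bipartite graph without isolated vertices, with object vertices $p$, window vertices $q$, and a number $y_{pq}\ge0$ on each edge. Suppose there are $V$ vertices. Assign to them the distinct pixels $(3^i,0)$, $0\le i<V$, denoted by $n_p$ and $n_q$, and let $d=3^V$. For each edge we use the shift $m=n_p-n_q$ and the constant diffraction pattern $y_{m,k}=y_{pq}$.

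We say that $(z,w)$ *lives on the graph* if its only nonzero entries are real numbers $\xi_p=(z_1)_{n_p}$ and $\xi_q=(w_1)_{n_q}$.

**Lemma 3.1.** *Let $(z,w)$ live on the graph. Then*
$$L_\varepsilon=d^2\sum_{p\sim q}h_{y_{pq}}(\xi_p^2\xi_q^2),\qquad \|w\|_*^2=d^2\max_p\sum_{q\sim p}\xi_q^2,\qquad\|z\|_*^2=d^2\max_q\sum_{p\sim q}\xi_p^2 .$$
*The gradient $\nabla\mathfrak J$ also lives on the graph. Its entry at $p$ is*
$$\xi_p\Big(d^2\sum_{q\sim p}h_{y_{pq}}'(\xi_p^2\xi_q^2)\,\xi_q^2+\alpha\Big),$$
*and its entry at $q$ is analogous, with $\beta$.*

*Proof.* Expansions in base $3$ with digits $-1,0,1$ are unique. Hence $n_p-n_q$ determines $(p,q)$. For this shift, the exit wave $\big((z_1)_n(w_1)_{n-m}\big)_n$ has the single possibly nonzero entry $\xi_p\xi_q$. Its Fourier transform has constant modulus, which gives the formula for $L_\varepsilon$. The factor $h'$ in $R$ is then independent of $k$, and $(F^1)^*F^1=d^2I$. So (2.1) gives the gradient.

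A nonzero term in $\sum_m|(w_1)_{n-m}|^2$ requires $n=n_p-n_q+n_{q'}$ with $p\sim q$. For $n=n_p$ the sum equals $\sum_{q\sim p}\xi_q^2$. Any other $n$ determines $(p,q,q')$, so the sum has at most one term $\xi_{q'}^2$. This term does not affect the maximum, because $q'$ is not isolated. The argument for $z$ is the same. ∎

### 3.2 The path example

Fix integers $K\ge1$ and $M_z,M_w\ge2\Lambda$, and put $E=2K+1$. Take a path with vertices $0,\dots,E$, in which even vertices belong to the object and odd ones to the window. Edge $k$ joins $k-1$ and $k$. It is *bright* ($y=1$) for odd $k$ and *dark* ($y=0$) for even $k$.

Our graph consists of $M=\max\{M_z,M_w\}$ copies of this path and two hubs. An object hub is joined by dark edges to vertex $E$ of $M_w$ copies. A window hub is joined by dark edges to vertex $0$ of $M_z$ copies.

For $L\ge2$ these data are noise-free. Indeed, give the vertices $2i$ and $2i+1$ the value $\sqrt{\lambda_\ell}$ at wavelength $\ell$, where $\ell=1$ for even $i$ and $\ell=2$ for odd $i$, and set all other entries to zero. For $L=1$ the data are a limit of noise-free data, since on a path the bright products can equal $1$ while the dark products tend to $0$.

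A *configuration* has the same positive values $\xi_0,\dots,\xi_E$ on all copies and the value zero at the hubs. By Lemma 3.1, gradient steps keep the copies equal and the hubs zero. The hubs affect only the step sizes.

We pass to the coordinates $x_j=-\log\xi_j$ for even $j$ and $x_j=\log\xi_j$ for odd $j$. The *pressure* on edge $k$ is $\sigma_k=\phi_k(x_k-x_{k-1})$, where
$$\phi_k(v)=-\mathrm e^{2v}h_1'(\mathrm e^{2v})\quad(k\text{ odd}),\qquad \phi_k(v)=\mathrm e^{-2v}h_0'(\mathrm e^{-2v})\quad(k\text{ even}).$$
Set $\sigma_0=\sigma_{E+1}=0$ and $f_j=\sigma_j-\sigma_{j+1}$. The gradient entry at $j$ is $d^2f_j/\xi_j+\alpha\xi_j$ for even $j$, and $-d^2f_j/\xi_j+\beta\xi_j$ for odd $j$. An object step and a window step thus read
$$\begin{aligned}x_j&\mapsto x_j-\log\big(1-\mu d^2\xi_j^{-2}f_j-\mu\alpha\big)&&(j\text{ even}),\\ x_j&\mapsto x_j+\log\big(1+\nu d^2\xi_j^{-2}f_j-\nu\beta\big)&&(j\text{ odd}).\end{aligned}\tag{3.1}$$
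We will show that all pressures stay nearly equal while the two ends of the path slowly move apart.

For odd $k$ we have $\phi_k(0)=0$ and $\phi_k'(0)=-1/(1+\varepsilon)$. Fix $v_0\in(0,\frac12]$ such that $-2\le\phi_k'<0$ on $[-v_0,v_0]$. For even $k$, the function $\phi_k$ is strictly decreasing and $\phi_k(v)\sim\mathrm e^{-4v}/(2\varepsilon)$ as $v\to\infty$. The corresponding inverses $v_k(\sigma)$ are decreasing. As $\sigma\to0+$ they satisfy
$$v_k(\sigma)=o(1)\quad(k\text{ odd}),\qquad v_k(\sigma)=-\tfrac14\log(2\varepsilon\sigma)+o(1)\quad(k\text{ even}).$$

Fix $\theta>1$ with $K^2\log\theta\le v_0$. For a configuration write
$$Z=\xi_0,\qquad W=\xi_E,\qquad P=ZW=\mathrm e^{x_E-x_0},\qquad s=P^{-4/K}/(2\varepsilon).$$
For large $P$ we define two barriers $x^\pm$ by
$$x_j^\pm=x_0+\sum_{k\le j}v_k(\sigma_k^\pm),\qquad \sigma_k^\pm=s^\pm\theta^{\pm(k-K-1)},$$
where $s^\pm$ is the unique number for which $x_E^\pm=x_E$. The exponents $k-K-1$ sum to zero over the $K$ dark edges. Hence, as $P\to\infty$,
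$$s^\pm=(1+o(1))s,\qquad \Big|x_j^\pm-x_0-\lfloor j/2\rfloor\frac{\log P}{K}\Big|\le\frac{v_0}4+o(1).\tag{3.2}$$

The differences $v_k(\sigma_k^+)-v_k(\sigma_k^-)$ sum to zero and change sign once, from positive to negative. So $x^-\le x^+$. We call a configuration *admissible* if $x^-\le x\le x^+$.

Both $x_j^\pm-x_0$ and $x_E-x_j^\pm$ are nondecreasing functions of $x_E-x_0$. Consequently, moving each end by at most $H$ moves every $x_j^\pm$ by at most $H$.

**Lemma 3.2.** *There is a number $P_*$, independent of $\alpha$ and $\beta$, with the following property. Let an iteration start at an admissible configuration with*
$$P\ge P_*,\qquad \alpha Z^2\le P^{-5/K},\qquad\beta W^2\le P^{-5/K}.$$
*Then it ends at an admissible configuration, whose end values $Z',W'$ satisfy*
$$\log\frac{Z'}Z=q_z\frac{\Lambda I_z}{M_w}\frac s{P^2},\qquad \log\frac{W'}W=q_w\frac{\Lambda I_w}{M_z}\frac s{P^2},\qquad q_z,q_w\in[\theta^{-2K},\theta^{2K}].\tag{3.3}$$
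*At every point of the iteration, including the first and the last,*
$$\|\nabla_z\mathfrak J\|\ge\frac s{2Z},\qquad\|\nabla_w\mathfrak J\|\ge\frac s{2W}.\tag{3.4}$$

*Proof.* We keep $Z,W,P,s,x^\pm$ at their values from the start of the iteration. All asymptotics refer to $P\to\infty$ and are uniform in $Z/W$, $\alpha$ and $\beta$. Put $H=sP^{-2+1/K}$ and consider the box
$$\mathcal B=\{x:\ x_j^--H\le x_j\le x_j^++H\ \text{ for }0\le j\le E\}.$$
By (3.2), every bright edge satisfies $|x_k-x_{k-1}|\le v_0$ on $\mathcal B$. Moreover, on $\mathcal B$ we have $\xi_0=(1+o(1))Z$, $\xi_E=(1+o(1))W$, and, for $0<j<E$,
$$\xi_j\le2ZP^{-1/K}\quad(j\text{ even}),\qquad \xi_j\le2WP^{-1/K}\quad(j\text{ odd}).\tag{3.5}$$
In particular, the terms $\alpha\xi_j^2$ for even $j$ and $\beta\xi_j^2$ for odd $j$ are $o(s)$. We analyse a step that starts in $\mathcal B$.

*Step sizes.* By Lemma 3.1 and (3.5), $B(w)=d^2M_w\xi_E^2+\alpha$. Since $\alpha/W^2=\alpha Z^2/P^2=o(1)$, the first candidate step size is
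$$\mu=(1+o(1))\frac{\Lambda}{d^2M_wW^2}.\tag{3.6}$$
For even $j$, let $b_j=d^2\sum_{i\sim j}\xi_i^2+\alpha$. Throughout $\mathcal B$ we have $\mu b_j\le\Lambda/M_w+o(1)<1$.

For fixed $w$, the restriction of $\mathfrak J$ to the graph is a sum of functions of single object entries. The function belonging to $\xi_j$ has second derivative at most $2b_j$ on all of $\mathbb R$, and the hub does not move. Thus the step lowers $\mathfrak J$ by at least $\mu\|\nabla_z\mathfrak J\|^2$, and the first candidate is accepted.

The same bound shows that the updated value of $\xi_j$ is a strictly increasing function of $\xi_j$ which vanishes at zero. So it stays positive. Window steps are treated alike, with $\nu=(1+o(1))\Lambda/(d^2M_zZ^2)$.

*Interior vertices.* Regard the step size as a fixed number, and let $0<j<E$. On $\mathcal B$, the update (3.1) is nondecreasing in $x_j$ by the previous paragraph. It is nondecreasing in $x_{j-1}$ and $x_{j+1}$ because each $\phi_k$ is decreasing. It is therefore largest at the corner $x^++H$.

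At this corner the pressures are $\sigma_k^+$, so $f_j\le-cs$. By (3.5) and (3.6), the coefficient $\mu d^2\xi_j^{-2}$ or $\nu d^2\xi_j^{-2}$ is at least $cP^{-2+2/K}$. Relative to this coefficient, the Tikhonov term is $o(s)$. The updated value is thus at most
$$x_j^++H-csP^{-2+2/K}\le x_j^+-H .$$
At the opposite corner $x^--H$ we have $f_j\ge cs$, and the same argument applies. Hence, whenever an interior vertex is updated, it lands in
$$[x_j^-+H,\ x_j^+-H].\tag{3.7}$$

*End vertices.* On $\mathcal B$, the length $x_1-x_0$ lies within $2H$ of the interval between $v_1(\sigma_1^-)$ and $v_1(\sigma_1^+)$. The analogous statement holds for edge $E$. Since $|\phi_1'|,|\phi_E'|\le2$ and $H=o(s)$,
$$\theta^{-K}-o(1)\le\sigma_1/s,\ \sigma_E/s\le\theta^K+o(1).\tag{3.8}$$
By (3.1), an object step increases $\log\xi_0$ by $(1+o(1))\Lambda\sigma_1/(M_wP^2)$. A window step increases $\log\xi_E$ by $(1+o(1))\Lambda\sigma_E/(M_zP^2)$. Both increments are $o(H)$.

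By induction over the $I_z+I_w$ steps, the whole iteration stays in $\mathcal B$. Summing the increments gives (3.3). The gradient entries at $0$ and $E$, together with (3.8) and $\theta^{-K}>\frac12$, give (3.4).

Finally, each interior vertex has been updated at least once, so it ends in (3.7). The ends, and with them the barriers, have moved by less than $H$. The new configuration is therefore admissible. ∎

### 3.3 Slow convergence

**Theorem 3.3.** *Fix $\varepsilon>0$, the wavelengths, and the parameters $I_z,I_w,\tau,N$. Let $a\in(0,1)$ be rational and let $\zeta>0$. There are an instance $(d,\mathcal M,y)$, a starting point and a constant $c>0$, all independent of $\alpha,\beta$ and $T$, with the following property. If $\alpha,\beta\ge0$ satisfy*
$$\alpha T^{a+\zeta}\le c,\qquad\beta T^{1-a+\zeta}\le c,\tag{3.9}$$
*then at every point of every iteration $t\le T$,*
$$\|\nabla_z\mathfrak J\|^2\ge c\,t^{-a-\zeta},\qquad\|\nabla_w\mathfrak J\|^2\ge c\,t^{-(1-a)-\zeta}.\tag{3.10}$$
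*For $\alpha=\beta=0$ we also have $\|z^t\|\to\infty$, $\|w^t\|\to\infty$ and $\rho_t\to a/(1-a)$. The data are noise-free if $L\ge2$, and a limit of noise-free data if $L=1$.*

*Proof.* Choose the parameters of the path example so that
$$\frac{I_zM_z}{I_wM_w}=\frac a{1-a},\qquad K\ge\frac8\zeta,\qquad\theta^{4K}\le1+\frac\zeta2 .$$
Start at $x=x^+$ with $Z=W=\sqrt{P_*}$. Let $Z_t,W_t,P_t,s_t$ be the values after $t$ iterations.

Suppose that Lemma 3.2 applies to the first $t$ iterations. By (3.3), each of them increases $\log P$ by an amount comparable to $P^{-2-4/K}$. So it increases $P^{2+4/K}$ by an amount between two positive constants, and
$$c(t+1)\le P_t^{2+4/K}\le C(t+1).\tag{3.11}$$
Again by (3.3), the increments of $\log Z$ and $\log W$ are at most $a\theta^{4K}$ and $(1-a)\theta^{4K}$ times the increment of $\log P$, respectively. Since $P_t^2\le C(t+1)$, we obtain
$$Z_t^2\le C(t+1)^{a+\zeta/2},\qquad W_t^2\le C(t+1)^{1-a+\zeta/2},$$
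$$P_t^{5/K}\le C(t+1)^{\zeta/2},\qquad s_t^2\ge c(t+1)^{-\zeta/2}.$$
The constants do not depend on $\alpha$, $\beta$ or $t$. If $t<T$ and the constant in (3.9) is small enough, Lemma 3.2 thus applies to iteration $t+1$. Induction and (3.4) prove (3.10).

For $\alpha=\beta=0$ the induction continues forever, and $P_t\to\infty$ by (3.11). The increments of $\log Z$ and $\log W$ are comparable, so both diverge. By (3.5), $\|w^t\|^2\sim MW_t^2$ and $\|z^t\|^2\sim MZ_t^2$. Together with (3.6) and its analogue for $\nu$, this gives $\rho_t\to I_zM_z/(I_wM_w)$. ∎

Taking $a=\kappa/(1+\kappa)$ gives the lower bound without regularization.

**Corollary 3.4.** *Let $\alpha=\beta=0$. For every rational $\kappa\ge1$ and every $\zeta>0$, there is a run with imbalance $\kappa$ and no limit point such that, for all $t\ge1$,*
$$\|\nabla L_\varepsilon(z^t,w^t)\|^2\ge c\,t^{-\frac1{1+\kappa}-\zeta},\qquad \|\nabla_zL_\varepsilon(z^t,w^t)\|\,\|\nabla_wL_\varepsilon(z^t,w^t)\|\ge c\,t^{-\frac12-\zeta}.$$

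The same examples show that (1.1) is sharp.

**Corollary 3.5.** *Let $1\le p<2$ and $\zeta>0$. There are an instance and a starting point such that, for all sufficiently small $\alpha=\beta>0$ and $T=\lfloor\alpha^{-p}\rfloor$, every point of the first $T$ iterations satisfies*
$$\|\nabla_w\mathfrak J\|^2\ge\frac{\alpha^\zeta}{\alpha T}.$$

*Proof.* Choose a rational $a\in(\frac12,\frac1p)$ close to $1/p$, and then $\zeta'>0$, so that
$$p(a+\zeta')<1,\qquad p(1-a+\zeta')<p-1+\zeta.$$
Apply Theorem 3.3 with $a$ and $\zeta'$. Condition (3.9) holds for small $\alpha$. Then (3.10) gives $\|\nabla_w\mathfrak J\|^2\ge c\,\alpha^{p(1-a+\zeta')}$, which exceeds $\alpha^{\zeta-1}/T$ for small $\alpha$. ∎

The instance and the starting point stay fixed as $\alpha\to0$. Hence the factor $1/\alpha$ is not caused by a starting point that becomes badly scaled. The algorithm produces the bad scaling itself.

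## 4 Upper Bounds

### 4.1 The rescaled gradient

The loss is invariant under $(z,w)\mapsto(rz,w/r)$, but its gradient is not. The best rescaling gives
$$\inf_{r>0}\|\nabla L_\varepsilon(rz,w/r)\|^2=2\|\nabla_zL_\varepsilon(z,w)\|\,\|\nabla_wL_\varepsilon(z,w)\| .$$
The product of the partial gradient norms can be bounded without any help from regularization.

**Proposition 4.1.** *Let $\alpha,\beta\ge0$ and $\Pi_t=\sqrt{B(z^t)B(w^t)}$. For $t\le T$,*
$$\Pi_t\le\overline\Pi_T:=\Pi_0+\Gamma\sqrt{\Lambda(I_z+I_w)\,T\,\mathfrak J_0}.$$
*Moreover,*
$$\min_{1\le t\le T}\|\nabla_z\mathfrak J(z^t,w^t)\|\,\|\nabla_w\mathfrak J(z^t,w^t)\|\le\frac{(1+\Lambda\Xi)\,\mathfrak J_0\,\overline\Pi_T}{T}=O(T^{-1/2}).$$

*Proof.* Consider an object step and put $\delta^2=\mu\|\nabla_z\mathfrak J\|^2$. The step has length at most $\delta\sqrt{\Lambda/B(w)}$. Since $z\mapsto\sqrt{B(z)}$ is $\Gamma$-Lipschitz, the step increases $\sqrt{B(z)B(w)}$ by at most $\Gamma\sqrt\Lambda\,\delta$. The same holds for window steps.

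The numbers $\delta^2$ sum to at most $\mathfrak J_0$, so the Cauchy–Schwarz inequality gives the first claim. By Lemma 2.1, the product of the gradient norms at $(z^t,w^t)$ is at most $(1+\Lambda\Xi)\Pi_t(D_t+D_{t+1})/2$. Summing over $t$ gives the second claim. ∎

By Corollary 3.4, the exponent $1/2$ is optimal.

### 4.2 The unregularized problem

Let $\alpha=\beta=0$. Proposition 4.1 controls the product $\|z^t\|\|w^t\|$, but not the two factors separately. The difficulty is that alternating phases of growth and shrinkage might drive one norm to infinity and the other to zero. We show that this does not happen.

Define
$$P=\|z\|\|w\|,\qquad G^2=\frac{\|\nabla_zL_\varepsilon\|^2}{\|w\|^2}+\frac{\|\nabla_wL_\varepsilon\|^2}{\|z\|^2},\qquad g=-\operatorname{Re}\langle\Psi,R(\Psi)\rangle .$$
These quantities are invariant under rescaling. By (2.1),
$$g=-\operatorname{Re}\langle z,\nabla_zL_\varepsilon\rangle=-\operatorname{Re}\langle w,\nabla_wL_\varepsilon\rangle,\qquad|g|\le PG .$$
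To first order, both norms grow when $g>0$ and shrink when $g<0$. The next lemma is an inequality of Łojasiewicz type that holds on an unbounded set. It is stronger where the norms shrink.

**Lemma 4.2.** *Let $L_\infty\in\mathbb R$ and $p_0>0$, and put $\omega=P^{-2}+\mathbf 1_{\{g<0\}}P^{-1}$. There are $C,u_0>0$ and $\vartheta\in(0,1)$ such that*
$$\omega\le C\,G\,(L_\varepsilon-L_\infty)^{-\vartheta}$$
*whenever $P\ge p_0$ and $0<L_\varepsilon-L_\infty<u_0$.*

*Proof.* By scale invariance it suffices to consider points with $\|z\|=\|w\|$. Let $\psi(u)$ be the infimum of $G/\omega$ over such points with $P\ge p_0$ and $L_\varepsilon=L_\infty+u$. We may assume that these sets are nonempty for all small $u>0$, since otherwise they are empty for all small $u>0$.

Suppose that the claim fails. By (S2), $\psi(u)<Cu$ for small $u$. By (S1), there is a semialgebraic curve $u\mapsto(z(u),w(u))$ in these sets along which
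$$PG\le CuP\omega\le C'u.\tag{4.1}$$
Write the curve as $r(u)\mathbf e(u)$, where $\|\mathbf e\|=1$ and $r^2=2P$. By (S2), for small $u$ the curve is $C^1$, the sign of $g$ is constant, and $r$ and the coordinates of $\mathbf e$ are monotone. In particular, $\|\mathbf e'\|$ is integrable near $0$.

Differentiating $L_\varepsilon=L_\infty+u$ and using $r\|\nabla L_\varepsilon\|=\sqrt2PG$, we get
$$1=-4g\frac{r'}r+2r\operatorname{Re}\langle\nabla L_\varepsilon,\mathbf e'\rangle\le-4g\frac{r'}r+Cu\|\mathbf e'\| .$$
There are three cases for the term $-4gr'/r$.

* If $r$ is bounded, the term is at most $Cu|r'|$, by (4.1) and $r^2\ge2p_0$.
* If $r\to\infty$ as $u\to0$ and $g<0$, the term is nonpositive, because $r'\le0$.
* If $r\to\infty$ and $g\ge0$, then $\omega=P^{-2}$ and $|g|\le Cu/r^2$. The term is at most $Cu|r'|/r^3$.

In each case $1/u$ is bounded by a function that is integrable near $0$. This is a contradiction. ∎

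**Theorem 4.3.** *Let $\alpha=\beta=0$, and consider any instance and any run, with imbalance $\kappa$. Either the iterates are bounded and $\nabla L_\varepsilon(z^t,w^t)\to0$, or both $\|z^t\|$ and $\|w^t\|$ tend to infinity. In both cases, for every $0<\gamma<1/(1+\kappa)$,*
$$\min_{1\le t\le T}\|\nabla L_\varepsilon(z^t,w^t)\|^2=O(T^{-\gamma}),$$
*with a constant that depends on the run and on $\gamma$.*

*Proof.* If the iterates are bounded, Lemma 2.1 shows that the squared gradient norms are summable, and all claims follow. Let $L_\infty$ be the limit of the nonincreasing loss values. We will use that an object step from $z$ to $z^+$ satisfies
$$\|z^+\|^2=\|z\|^2+2\mu g+\mu^2\|\nabla_zL_\varepsilon\|^2,\tag{4.2}$$
and likewise for a window step.

*The case $L_\infty\ge L_\varepsilon(0,0)$.* Each $h_y$ is convex, so $rh_y'(r)\ge h_y(r)-h_y(0)$. Hence $-g\ge L_\varepsilon(z,w)-L_\varepsilon(0,0)\ge0$. The descent test gives
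$$\mu\|\nabla_zL_\varepsilon\|^2\le L_\varepsilon(z,w)-L_\infty\le-g.$$
By (4.2), object steps do not increase $\|z\|$. The same holds for $w$, so the iterates are bounded.

*The case $L_\infty<L_\varepsilon(0,0)$.* For large $t$, the vector $\Psi$ stays away from zero, and so $P_t\ge p_0>0$. Here an index $t$ denotes evaluation at $(z^t,w^t)$. Also, $\Psi$ stays bounded because the loss does not increase.

Put $u_t=L_\varepsilon(z^t,w^t)-L_\infty$ and $\delta_t=\sqrt{D_{t+1}}$, so that $\delta_t^2\le u_t-u_{t+1}$ and $\delta_t\to0$. We may assume that $u_t>0$ for all $t$, since otherwise the run becomes constant. All estimates below are for large $t$.

During iteration $t+1$, the object moves by $O(\delta_t/\|w^t\|)$, which is a relative change of $O(\delta_t/P_t)$. Likewise, the window undergoes a relative change of $O(\delta_t/P_t)$. Thus $\Psi$, $R(\Psi)$ and $g$ change by $O(\delta_t)$.

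The first object step and the first window step give
$$\|\nabla_zL_\varepsilon(z^t,w^t)\|\le\Gamma\|w^t\|\delta_t,\qquad\|\nabla_wL_\varepsilon(z^{t+1},w^t)\|\le\Gamma\|z^{t+1}\|\delta_t .$$
By (2.1), replacing $z^{t+1}$ with $z^t$ changes the second gradient by $O(\|z^t\|\delta_t)$. Hence $G_t\le C\delta_t$, and Lemma 4.2 yields
$$\omega_t\delta_t\le C\delta_t^2u_t^{-\vartheta}\le C\int_{u_{t+1}}^{u_t}u^{-\vartheta}\,\mathrm du .$$
The right-hand side is summable. Write $g^\pm=\max\{\pm g,0\}$ and note that $g_t^-\le C\mathbf 1_{\{g_t<0\}}P_t\delta_t$. We conclude that
$$\sum_t\frac{\delta_t+g_t^-}{P_t^2}<\infty.\tag{4.3}$$

Now sum (4.2) over the steps of iteration $t+1$ and take logarithms. This gives
$$\log\frac{\|z^{t+1}\|}{\|z^t\|}=\frac{A_tg_t+O(\delta_t)}{P_t^2},\qquad\log\frac{\|w^{t+1}\|}{\|w^t\|}=\frac{A_t'g_t+O(\delta_t)}{P_t^2},$$
where $A_t=\|w^t\|^2\sum_i\mu_{t+1,i}$ and $A_t'=\|z^{t+1}\|^2\sum_j\nu_{t+1,j}$. These two numbers lie between positive constants, and $A_t/A_t'=\rho_{t+1}$. By (4.3),
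$$\log\|z^t\|=O(1)+\sum_{r<t}\frac{A_rg_r^+}{P_r^2},\qquad\log\|w^t\|=O(1)+\sum_{r<t}\frac{A_r'g_r^+}{P_r^2}.\tag{4.4}$$
The two series converge or diverge together, which proves the dichotomy.

Finally, let $\kappa'=1/\gamma-1>\kappa$. Eventually $A_r\le\kappa'A_r'$, so (4.4) gives $\log\|z^t\|\le\kappa'\log\|w^t\|+O(1)$. Equivalently, $\|z^t\|\le CP_t^{1-\gamma}$. The same bound holds for $\|w^t\|$.

Proposition 4.1 gives $P_t^2\le Ct$, and hence $B(z^t)+B(w^t)\le Ct^{1-\gamma}$. By Lemma 2.1,
$$\sum_{t=1}^T\|\nabla L_\varepsilon(z^t,w^t)\|^2\le CT^{1-\gamma}.$$
Dividing by $T$ completes the proof. ∎

### 4.3 The regularized problem

It remains to explain the restriction on $p$ in Corollary 3.5. We use the known bound on near-critical values of semialgebraic functions [15]; see also [7]. The only additional point is to track the dependence on $\alpha$.

**Proposition 4.4.** *Fix an instance, a starting point and the parameters of the algorithm. There is a constant $C$ such that, for all $\alpha=\beta\in(0,1]$ and $T\ge1$,*
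$$\min_{1\le t\le T}\|\nabla\mathfrak J(z^t,w^t)\|^2\le\frac C{\alpha^3T^2}.$$

*Proof.* The iterates lie in a ball of radius $r=C\alpha^{-1/2}\ge1$. By Lemma 2.1,
$$\|\nabla\mathfrak J(z^t,w^t)\|^2\le Cr^2(\mathfrak J_{t-1}-\mathfrak J_{t+1}).\tag{4.5}$$

For $\delta>0$, consider the values that $\mathfrak J$ takes at points of the ball with $\|\nabla\mathfrak J\|\le2\delta$. By (S1), select one such point for each value, semialgebraically in the value and in $(\alpha,r,\delta)$. By (S3), the set of values splits into at most $C$ points and intervals. Over each interval the selected curve has length at most $Cr$, so the interval has length at most $Cr\delta$.

We now count the times $t$ with $\delta\le\|\nabla\mathfrak J(z^t,w^t)\|\le2\delta$. Fix one piece containing $\mathfrak J_t$, and fix the parity of $t$. Apart from the first and the last such time, the intervals $[\mathfrak J_{t+1},\mathfrak J_{t-1}]$ lie in that piece and have disjoint interiors. By (4.5), each has length at least $\delta^2/(Cr^2)$. So there are at most $C+Cr^3/\delta$ such times in total.

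By (4.5), such times exist only if $\delta\le Cr$. Their number is therefore at most $Cr^3/\delta$. Let $\delta_0$ be the smallest gradient norm up to time $T$, which we may assume positive. Summing over $\delta=2^i\delta_0$, $i\ge0$, gives $T\le Cr^3/\delta_0$. ∎

For $T\approx\alpha^{-p}$ with $p>2$, this bound is smaller than (1.1) by the factor $\alpha^{p-2}$.

## 5 Conclusion and Discussion

We have determined what Tikhonov regularization contributes to the worst-case behaviour of alternating Amplitude Flow. For small weights, the rate of [1] is essentially sharp at $T\approx\alpha^{-p}$ with $1\le p<2$. Without regularization, a polynomial rate survives on every instance, but its exponent $1/(1+\kappa)$ can be arbitrarily small. The loss beyond the exponent $1/2$ comes from the relative scaling of object and window, and rescaling the output removes it. The further loss from $1$ to $1/2$ comes from the growth of $\|z\|\|w\|$, which no rescaling affects.

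Our lower bounds concern this algorithm and its worst case. The examples use sparse objects and windows, sparse scans, and starting points supported on one wavelength. We do not claim that typical experiments behave in this way.

Two questions remain open. We have no matching lower bound for $p\ge2$. On divergent runs, we also do not know whether the whole sequence of gradients tends to zero, since Theorem 4.3 controls only the best iterate.

## References

[1] F. Filbir, O. Melnyk. Image recovery for blind polychromatic ptychography. arXiv:2210.01626. We refer to the version of October 2022.

[2] D. J. Batey, D. Claus, J. M. Rodenburg. Information multiplexing in ptychography. *Ultramicroscopy* 138, 2014.

[3] R. Xu, M. Soltanolkotabi, J. P. Haldar, W. Unglaub, J. Zusman, A. F. J. Levi, R. M. Leahy. Accelerated Wirtinger flow: a fast algorithm for ptychography. arXiv:1806.05546.

[4] O. Melnyk. Convergence properties of gradient methods for blind ptychography. arXiv:2306.08750.

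[5] J. Bolte, S. Sabach, M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.* 146, 2014.

[6] R. Hesse, D. R. Luke, S. Sabach, M. K. Tam. Proximal heterogeneous block implicit-explicit method and application to blind ptychographic diffraction imaging. *SIAM J. Imaging Sci.* 8, 2015.

[7] C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. arXiv:2303.03534.

[8] G. Olikier, A. Uschmajew, B. Vandereycken. Gauss–Southwell type descent methods for low-rank matrix optimization. arXiv:2306.00897.

[9] N. Gillis, F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.* 32, 2011.

[10] R. Liu, A. Olshevsky. Asymptotic convergence rate of alternating minimization for rank one matrix completion. arXiv:2008.04988.

[11] K. Kurdyka, T. Mostowski, A. Parusiński. Proof of the gradient conjecture of R. Thom. *Ann. of Math.* 152, 2000.

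[12] V. Grandjean. On the limit set at infinity of a gradient trajectory of a semialgebraic function. *J. Differential Equations* 233, 2007.

[13] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

[14] L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

[15] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 1983.
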